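# Stacked SVD one row at a time: an elementary proof of optimal weighting and dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data matrices that share a singular vector can be combined by taking the SVD of their concatenation (Stack-SVD) or by pooling their individual singular vectors (SVD-Stack). Baharav, Nicol, Irizarry and Ma found the optimal weights and limiting accuracy of both methods in the proportional regime, and proved that optimally weighted Stack-SVD dominates. Their argument rests on limit theorems for spiked matrices with heteroscedastic noise. We prove the dominance theorem and both optimal-weighting theorems directly, with all thresholds and strict inequalities, for arbitrary deterministic signal vectors and noise with a finite fourth moment. The proof inserts the rows one at a time and applies the Sherman–Morrison formula at a real spectral parameter. It assumes no limit theorem of random matrix theory, not even the Marchenko–Pastur law or the Bai–Yin bound.

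## 1 Introduction

Many studies record the same $d$ features on several groups of samples, as when gene expression is measured in cells from $M$ patients. The result is a collection of tables $X_i\in\mathbb R^{n_i\times d}$ of unequal size and quality, from which one wants to recover a common direction $v$. Stack-SVD does this by concatenating the tables and computing one leading singular vector. SVD-Stack computes a leading singular vector for each table and then combines them. Both methods allow a weight for each table.

Baharav, Nicol, Irizarry and Ma [1] compared the two methods when $n_i/d\to c_i$. Their main result is that optimally weighted Stack-SVD dominates (their Theorem 3), and it builds on exact optimal weights and performances for each method (their Theorems 1 and 2). The probabilistic content is imported from the spiked eigenvector theorems of Liu et al. [2], and from Hong et al. [3], who had found the corresponding weights for a heteroscedastic factor model. Those results extend the single-matrix theory [4]. The usual route to them requires a limiting spectral distribution, the absence of noise eigenvalues beyond its edge [5, 6], and limits for bilinear forms of resolvents.

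This paper replaces that chain by two short inductions over the rows.

- **The noise edge.** A potential, minimized over the position of a barrier, gives the sharp upper bound on the weighted noise spectrum (Lemma 2).
- **The signal.** We border the data Gram matrix by $v$ and invert it. When the spectral parameter moves at the right speed, the inverse is a martingale up to a small error and an explicit drift in one entry (Lemma 3).

Together these give the overlap above, at and below the threshold, as well as the delocalization needed for SVD-Stack. The two optimality statements then follow from Cauchy–Schwarz, and dominance follows from monotonicity.

| Ingredient | In [1] | Here |
|---|---|---|
| Edge of the noise spectrum | Contained in the cited theorems | Lemma 2 |
| Overlap above the threshold | Population eigenvectors, then [2] | Derivative of one entry in Lemma 3 |
| Overlap at or below it | Separate appeals to [2, 3] | The same derivative |
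| Delocalization | Deduced from [2] | Other entries of the same matrix |

Several ideas come from earlier work. The barrier method is due to Batson, Spielman and Srivastava [7], and was applied to random rows by Srivastava and Vershynin [8]. The closest predecessor of Lemmas 1 and 2 is the proof of the Bai–Yin theorem by Chafaï and Tikhomirov [9]; see also [10]. That proof constructs a feasible shift and a regularity shift of the barrier at each step. Our potential makes both unnecessary. Variational forms of the barrier appear in [11].

Adding rank-one terms and following characteristics goes back to Marchenko and Pastur [12], and martingale arguments of this kind are used for local laws in [13, 14]. Reading the overlap from a scalar function attached to the signal direction is standard [4, 15]. The optimization in Appendix A.5 is a condensed form of the one in [1], and the conditioning and Gram matrix steps in Appendix B also follow [1]. All limiting formulas below are known. Our contribution is their proof.

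Section 2 fixes the model, and Section 3 gives the performance of Stack-SVD for every weighting. Sections 4 and 5 state the three theorems. The appendices contain the complete proofs.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tau(A)=\operatorname{tr}(A)/d$. Limits are taken as $d\to\infty$, and $\xrightarrow{p}$ denotes convergence in probability. "With high probability" means with probability tending to one. Constants $C$ may change from line to line, but never depend on $d$ or on a row index.

### 2.1 Model setup

**Assumption 1.** For $i=1,\dots,M$,
$$X_i=\theta_i u_iv^\top+E_i\in\mathbb R^{n_i\times d},\qquad n_i/d\to c_i\in(0,\infty).$$
The number $M$ and the strengths $\theta_i\ge0$ are fixed, with $\theta\neq0$. The vectors $u_i$ and $v$ are deterministic unit vectors. The entries of all the matrices $\sqrt d\,E_i$ are independent copies of a variable with mean $0$, variance $1$ and finite fourth moment.

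**Remark 1.** The proofs also allow the entry laws to vary, including with $d$, if the fourth powers of the rescaled entries are uniformly integrable. For laws varying with $d$, bounded fourth moments alone would not make the theorems true. Take $M=1$, $n_1=d$ and $v=(1,0,\dots,0)^\top$. Let each noise entry be $\pm K$ with total probability $d^{-2}$, and otherwise $\pm s$, with symmetric signs and with $s\le d^{-1/2}$ chosen to give variance $1/d$. The rescaled fourth moment is at most $K^4+1$. With probability tending to $1-1/e$, an entry $\pm K$ occurs and none occurs in the first column. The leading singular vector then has $|\langle\hat v,v\rangle|\le\|X_1v\|/\|X_1\|\le(\theta_1+1)/K$, which is small for large $K$.

### 2.2 Estimators

Let $\hat v_i$ be a leading right singular vector of $X_i$, with its sign chosen so that $\langle\hat v_i,v\rangle\ge0$. For nonzero $w\in\mathbb R^M_{\ge0}$, the Stack-SVD estimate $\hat v(w)$ and the SVD-Stack estimate $\tilde v(w)$ are leading unit eigenvectors of
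$$\sum_i w_i^2X_i^\top X_i\qquad\text{and}\qquad\sum_i w_i^2\hat v_i\hat v_i^\top,$$
respectively. The *performance* of an estimate is the limit in probability of its squared inner product with $v$.

## 3 Analysis of Stack-SVD with arbitrary weights

Fix $w$. For $0<g<1/\max_iw_i^2$, put
$$t_i=\frac{w_i^2g}{1-w_i^2g},\qquad \psi(g)=\frac{1+\sum_ic_it_i}{g},\qquad \phi(g)=\frac{1-\sum_i\theta_i^2t_i}{g}.$$
Since $(t_i/g)'=(t_i/g)^2$,
$$\psi'(g)=-\frac{1-\sum_ic_it_i^2}{g^2},\qquad \phi'(g)=-\frac{1+\sum_i\theta_i^2t_i^2}{g^2}.$$
Let $g_*$ be the unique point where $\sum_ic_it_i^2=1$. Both $\psi$ and $\phi$ decrease strictly from $+\infty$ on $(0,g_*]$. Let $g_0$ be the largest $g\le g_*$ with $\phi(g)\ge0$, and define
$$L(w)=\frac{\psi'(g_0)}{\phi'(g_0)}=\left.\frac{1-\sum_ic_it_i^2}{1+\sum_i\theta_i^2t_i^2}\right|_{g=g_0}.\tag{1}$$
Thus $L(w)>0$ exactly when $g_0<g_*$. In that case $\sum_i\theta_i^2t_i=1$ at $g_0$.

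**Proposition 1.** Under Assumption 1, $\langle\hat v(w),v\rangle^2\xrightarrow{p}L(w)$. If $L(w)>0$, then also, for every $\varepsilon>0$,
$$\sup_{p\perp v,\ \|p\|\le1}\mathbb P\big(|\langle\hat v(w),p\rangle|>\varepsilon\big)\to0.\tag{2}$$

The proof occupies Appendices A.1–A.4. It shows that the noise spectrum lies asymptotically below $\psi(g_*)$, and that a Schur complement $F$ in the direction $v$ satisfies $F(\psi(g))\xrightarrow{p}\phi(g)$. An outlier is a zero of $F$, and its squared overlap is $1/F'$, which explains (1).

If $w$ is the $i$th coordinate vector, then $\hat v(w)=\pm\hat v_i$, and (1) gives the single-table performance
$$\beta_i^2=\frac{\theta_i^4-c_i}{\theta_i^4+\theta_i^2}\quad\text{if }\theta_i^4>c_i,\qquad\beta_i^2=0\quad\text{otherwise}.$$
We take $\beta_i\ge0$.

## 4 Optimally weighted estimators

### 4.1 Weighted Stack-SVD

The function
$$\Gamma(x)=\sum_i\theta_i^4\,\frac{1-x}{c_i+x\theta_i^2}$$
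decreases strictly on $[0,1]$, from $\sum_i\theta_i^4/c_i$ to $0$. If $\sum_i\theta_i^4/c_i>1$, let $\gamma\in(0,1)$ solve $\Gamma(\gamma)=1$. Otherwise let $\gamma=0$.

**Theorem 1** ([1, Theorem 1]). Under Assumption 1, the largest performance of Stack-SVD over all weightings is $\gamma$. It is attained at
$$w_i^\star=\frac{\theta_i}{\sqrt{\theta_i^2+c_i}}.$$
If $\gamma>0$, only multiples of $w^\star$ attain it.

Appendix A.5 deduces this from (1) by Cauchy–Schwarz. The uniqueness statement will supply both strict inequalities in Theorem 3.

### 4.2 Weighted SVD-Stack

Set $S=\sum_i\beta_i^2/(1-\beta_i^2)$.

**Theorem 2** ([1, Theorem 2]). Under Assumption 1, for every $\varepsilon>0$,
$$\mathbb P\Big(\sup_{w\ne0}\langle\tilde v(w),v\rangle^2>\frac S{S+1}+\varepsilon\Big)\to0.$$
If $S>0$, the performance $S/(S+1)$ is attained at
$$w_i=\theta_i\sqrt{\frac{\theta_i^2+1}{\theta_i^2+c_i}}\;\mathbf 1\{\theta_i^4>c_i\}.$$

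The upper bound covers data-dependent weights. The proof, in Appendix B, uses (2) to show that the error of a detectable table is asymptotically orthogonal to the errors of the others.

## 5 Relative performance of methods

**Theorem 3** ([1, Theorem 3]). Under Assumption 1, optimally weighted Stack-SVD performs at least as well as unweighted Stack-SVD and optimally weighted SVD-Stack:
$$\gamma\ge L(1,\dots,1),\qquad\gamma\ge\frac S{S+1}.$$
Suppose $\gamma>0$. The first inequality is strict if $\theta_i^2/c_i$ is not constant in $i$. The second is strict if at least two $\theta_i$ are nonzero.

For both optimally weighted methods, the odds $x/(1-x)$ of the performance $x$ is a sum of the same increasing functions, one per table. SVD-Stack evaluates each function at that table's own performance. Stack-SVD evaluates it at the performance of all the tables together. Appendix C gives the details.

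## 6 Discussion

The argument uses the noise only through the independence of its rows, their means and covariances, and the quadratic-form estimates of Lemma 1. The vectors $u_i$ enter only through their norms, so sparse signals need no separate treatment. For one table, Lemma 2 gives the classical bound $\|E_1\|\le1+\sqrt{c_1}+o_{\mathbb P}(1)$ as a by-product.

We have treated the fully shared rank-one model, which is the setting of the three theorems. The higher-rank extensions in [1] are not considered here. Our comparison is with the written proof in [1] and the results it invokes; we have not examined the Lean formalization reported there.

## References

1. T. Z. Baharav, P. B. Nicol, R. A. Irizarry and R. Ma. Stacked SVD or SVD stacked? A Random Matrix Theory perspective on data integration. arXiv:2507.22170.
2. X. Liu, Y. Liu, G. Pan, L. Zhang and Z. Zhang. Asymptotic properties of spiked eigenvalues and eigenvectors of signal-plus-noise matrices with their applications. arXiv preprint, 2023.
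3. D. Hong, F. Yang, J. A. Fessler and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5 (2023).
4. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111 (2012).
5. Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78 (1988).
6. Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26 (1998).
7. J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
8. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41 (2013).
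9. D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170 (2018).
10. M. Webb and M. Lynch-Davies. Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048.
11. Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC* (2015).
12. V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1 (1967).
13. P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24 (2019).
14. Y. Ma, L. Yu and W. Zhou. Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge. arXiv:2612.24223.
15. N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.
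16. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

## Appendix A. Proofs for Stack-SVD

### A.1 Preliminaries

Number the rows of all the tables by $k=1,\dots,n$, where $n=\sum_in_i$. If row $k$ belongs to table $i$, write it as a column vector $y_k=\mu_kv+x_k$ and put $a_k=w_i^2$. Here $\mu_k$ is the corresponding entry of $\theta_iu_i$, and $x_k$ is the noise. Let $\mathbb E_k$ denote expectation given the first $k$ rows. Define
$$H_k=\sum_{j\le k}a_jy_jy_j^\top,\qquad B_k=\sum_{j\le k}a_jx_jx_j^\top,\qquad b_k=\frac{a_k}{1-a_kg},\qquad z_k=z_k(g)=\frac1g+\frac1d\sum_{j\le k}b_j.$$
Then $\hat v(w)$ is a leading eigenvector of $H_n$, and
$$z_n\to\psi(g),\qquad\frac1g-\sum_{k\le n}b_k\mu_k^2=\phi(g).\tag{3}$$

For an invertible symmetric matrix $N$, the Sherman–Morrison formula is
$$(N-ayy^\top)^{-1}=N^{-1}+\frac{a}{1-ay^\top N^{-1}y}\,N^{-1}yy^\top N^{-1}.\tag{4}$$
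The left side exists exactly when the denominator is nonzero. If $N\succ0$ and the denominator is positive, then $N-ayy^\top\succ0$.

We also use the Hanson–Wright inequality [16, Theorem 1.1] in the following weak form. If $\zeta$ has independent centered coordinates bounded by a constant, then there is $\kappa>0$, depending only on that constant, such that for every matrix $A$,
$$\mathbb P\big(|\zeta^\top A\zeta-\mathbb E\,\zeta^\top A\zeta|>s\|A\|_F\big)\le2e^{-\kappa s}\qquad(s\ge1).$$

**Lemma 1.** Let $x$ be a noise row and $A$ a deterministic symmetric matrix.

(a) $\mathbb E\,x^\top Ax=\tau(A)$ and $\operatorname{Var}(x^\top Ax)\le C\|A\|_F^2/d^2$. In particular, $\mathbb E(p^\top x)^4\le C\|p\|^4/d^2$ for every vector $p$.

(b) For fixed $K,\varepsilon>0$, we have $\mathbb P(|x^\top Ax-\tau(A)|>\varepsilon)=o(1/d)$, uniformly over $\tau(A^2)\le K$.

*Proof.* Let $(U_j,V_j)$ be independent pairs of centered variables. The terms $A_{jj}(U_jV_j-\mathbb EU_jV_j)$ and $A_{jl}(U_jV_l+U_lV_j)$, $j<l$, are mutually orthogonal in $L^2$. Hence
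$$\operatorname{Var}(U^\top AV)\le2\|A\|_F^2\max_j\|U_j\|_{L^4}^2\max_j\|V_j\|_{L^4}^2.\tag{5}$$
Taking $U=V=x$ proves (a), whose last claim is the case $A=pp^\top$.

For (b), fix $\eta\in(0,1)$. Truncating and centering each coordinate gives $\sqrt d\,x=\zeta+U$, where $\zeta$ has bounded centered coordinates and $\|U_j\|_{L^4}\le\eta$. Then
$$d\,x^\top Ax=\zeta^\top A\zeta+U^\top A(2\zeta+U).$$
Since $\|A\|_F^2\le Kd$, the probability that the first term deviates from its mean by more than $\varepsilon d/2$ is exponentially small in $\sqrt d$. For the second term, (5) and Chebyshev's inequality bound this probability by $C\eta^2/d$, with $C$ independent of $\eta$. As $\eta$ is arbitrary, (b) follows. ∎

### A.2 The noise edge

**Lemma 2.** Fix $g\in(0,1/\max_iw_i^2)$ and $\varepsilon>0$. With high probability, $\|B_k\|\le z_k+3\varepsilon$ for all $0\le k\le n$.

*Proof.* Choose a constant $T\ge\sup_dz_n+3\varepsilon$, and numbers $0<s_0<s_1<g$ with $1/s_0\le1/g+\varepsilon$. Let $f(s)=\varepsilon e^{\rho(s-s_0)}$, with $\rho>0$ so large that $f(s_1)>T$. Define the potential
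$$Z_k=\min_{z>\|B_k\|}\Big\{z+f\big(\tau((z-B_k)^{-1})\big)\Big\}.$$
The objective is strictly convex and tends to infinity at both ends. Clearly $\|B_k\|<Z_k$, and taking $z=1/s_0$ shows that $Z_0\le z_0+2\varepsilon$.

Let $A_k=(z-B_k)^{-1}$ at the minimizing $z$. The first-order condition is
$$f'(\tau(A_k))\,\tau(A_k^2)=1.\tag{6}$$
In particular $\tau(A_k^2)\le1/f'(0)$, so Lemma 1(b) always applies to $A_k$.

Put $Y_k=x_k^\top A_{k-1}^2x_k/\tau(A_{k-1}^2)$. By Lemma 1(a) and the bound $\|A^2\|_F\le\operatorname{tr}A^2$, this variable has conditional mean $1$ and conditional variance at most $C$. With high probability, for all $k\le n$,
$$x_k^\top A_{k-1}x_k\le\tau(A_{k-1})+g-s_1,\qquad Y_k\le d^{2/3},\qquad\sum_{j\le k}b_j(Y_j-1)\le d^{2/3}.\tag{7}$$
The first two claims follow by union bounds from Lemma 1(b) and Chebyshev's inequality. The third follows from Doob's maximal inequality. The total failure probability is $o(1)+O(nd^{-4/3})$.

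Assume (7) and let $d$ be large. We prove $Z_k\le z_k+3\varepsilon$ by induction. Suppose this holds below $k$, and let $1\le j\le k$. Since $Z_{j-1}\le T$, we have $\tau(A_{j-1})<s_1$, and hence $x_j^\top A_{j-1}x_j\le g$. By (4), the minimizer $z$ for $Z_{j-1}$ still exceeds $\|B_j\|$. At this $z$, inserting row $j$ raises the normalized trace by at most
$$\Delta_j=b_jY_j\,\tau(A_{j-1}^2)/d=O(d^{-1/3}).$$
Using the same $z$ in the definition of $Z_j$, and then (6), gives
$$Z_j-Z_{j-1}\le\Delta_j\,f'\big(\tau(A_{j-1})+\Delta_j\big)=e^{\rho\Delta_j}\,b_jY_j/d.$$
Summing over $j\le k$ and applying (7) yields $Z_k\le z_k+2\varepsilon+O(d^{-1/3})$, uniformly in $k$. This closes the induction. ∎

### A.3 The bordered inverse

The quadratic forms of $H_k$ and $B_k$ agree on $v^\perp$. For $z>\|B_k\|$, the compression of $z-H_k$ to $v^\perp$ is therefore positive definite. Let $G$ be its inverse, extended by $Gv=0$, and put
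$$h=v+GH_kv,\qquad F=z-v^\top H_kv-v^\top H_kGH_kv.$$
These definitions give
$$v^\top h=1,\qquad(z-H_k)h=Fv,\qquad(z-H_k)G=I-vh^\top,\tag{8}$$
and consequently
$$R_k(z):=\begin{pmatrix}z-H_k&v\\v^\top&0\end{pmatrix}^{-1}=\begin{pmatrix}G&h\\h^\top&-F\end{pmatrix}.$$

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$. Let $J$ be the projection onto them, and let $e_0$ be the remaining basis vector. Then
$$R_k(z)v=e_0,\qquad R_k(z)-R_k(z')=(z'-z)R_k(z)JR_k(z').\tag{9}$$
Suppose $\|B_k\|+\delta\le z\le C$ for a fixed $\delta>0$. Then $\|G\|\le1/\delta$, and $\|H_k\|\le2\|B_k\|+2\sum_ja_j\mu_j^2$ is bounded. So $R_k(z)$ is bounded on this range, and by (9) it is Lipschitz in $z$ there.

**Lemma 3.** Fix $g\in(0,g_*)$. At $k=n$ and $z=\psi(g)$, the quantities $F$ and $h$ are defined with high probability. They satisfy $F\xrightarrow{p}\phi(g)$ and $p^\top h\xrightarrow{p}0$, the latter uniformly over deterministic $p\perp v$ with $\|p\|\le1$.

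*Proof.* Each $b_k$ is nondecreasing in $g$, so
$$z_k(g)-z_k(g_*)\ge z_n(g)-z_n(g_*)\to\psi(g)-\psi(g_*)>0.$$
By Lemma 2 at $g_*$, there is $\delta>0$ for which the decreasing events
$$\Omega_k=\{\|B_j\|+\delta\le z_j(g)\text{ for all }j\le k\}$$
satisfy $\mathbb P(\Omega_n)\to1$. On $\Omega_k$, define
$$D_k=R_k(z_k)-R_0(z_0)-\sum_{j\le k}b_j\mu_j^2\,e_0e_0^\top,\qquad\text{where}\quad R_0(z_0)=\begin{pmatrix}g(I-vv^\top)&v\\v^\top&-1/g\end{pmatrix}.$$
Let $\eta_k=\sup_{p,q}\mathbb E\big[\mathbf 1_{\Omega_k}|p^\top D_kq|\big]$, where $p,q$ range over deterministic unit vectors in $\mathbb R^{d+1}$. By (3) and the Lipschitz bound, it suffices to prove $\eta_n\to0$.

*One step.* On $\Omega_{k-1}$, put $Q=R_{k-1}(z_k)$ and $W_k=Qy_ky_k^\top Q$. The matrix $Q$ is bounded and depends only on earlier rows. By (9), $Qy_k=\mu_ke_0+Qx_k$. Hence
$$y_k^\top Qy_k=x_k^\top Qx_k,\qquad\mathbb E_{k-1}W_k=\mu_k^2e_0e_0^\top+QJQ/d.$$
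On $\Omega_k$, formulas (9) and (4) give
$$Q=R_{k-1}(z_{k-1})-\frac{b_k}{d}QJQ+O(d^{-2}),\qquad R_k(z_k)=Q+\hat b_kW_k,\qquad\hat b_k=\frac{a_k}{1-a_kx_k^\top Qx_k},$$
with the error in operator norm. Combining these identities,
$$D_k-D_{k-1}=b_k(W_k-\mathbb E_{k-1}W_k)+(\hat b_k-b_k)W_k+O(d^{-2}).\tag{10}$$

*The first term.* Put $m_k=\mu_k^2+1/d$, so that $\sum_km_k\le C$. We have
$$p^\top W_kq=(\mu_kp^\top e_0+p^\top Qx_k)(\mu_kq^\top e_0+q^\top Qx_k).$$
By Lemma 1(a), the two random linear forms have conditional $L^4$ norm at most $Cd^{-1/2}$ on $\Omega_{k-1}$. Thus $p^\top W_kq$ has conditional $L^2$ norm at most $Cm_k$ and conditional variance at most $Cm_k/d$. It follows that the martingale
$$\sum_{j\le k}\mathbf 1_{\Omega_{j-1}}b_j\,p^\top(W_j-\mathbb E_{j-1}W_j)q$$
has $L^2$ norm at most $Cd^{-1/2}$. On $\Omega_k$ all its indicators equal one.

*The second term.* By (4), $\hat b_k=a_k+a_k^2y_k^\top R_k(z_k)y_k$. This is bounded on $\Omega_k$, because $a_k\|y_k\|^2\le\|H_k\|$. On that event, therefore,
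$$|\hat b_k-b_k|=|\hat b_kb_k(x_k^\top Qx_k-g)|\le C|x_k^\top Qx_k-g|.$$
On $\Omega_{k-1}$, Lemma 1(a) shows that $x_k^\top Qx_k$ has conditional variance $O(1/d)$ and conditional mean
$$\frac1d\operatorname{tr}(JQ)=g+\frac1d\sum_{l=1}^d(D_{k-1})_{ll}+O(1/d).$$
Enlarging $\Omega_k$ to $\Omega_{k-1}$ in the resulting bound and applying conditional Cauchy–Schwarz, we obtain
$$\mathbb E\big[\mathbf 1_{\Omega_k}|(\hat b_k-b_k)\,p^\top W_kq|\big]\le Cm_k(\eta_{k-1}+d^{-1/2}).$$

Summing (10) now gives $\eta_k\le Cd^{-1/2}+C\sum_{j\le k}m_j\eta_{j-1}$, with $\eta_0=0$. By induction,
$$\eta_n\le Cd^{-1/2}\prod_{j\le n}(1+Cm_j)=O(d^{-1/2}).\qquad∎$$

### A.4 Proof of Proposition 1

Write $H=H_n$ and $\hat v=\hat v(w)$, and regard $F$ and $h$ as functions of $z>\|B_n\|$. Differentiation gives
$$F'(z)=1+\|GHv\|^2=\|h(z)\|^2.$$
This is nonincreasing in $z$, so $F$ is concave. By Lemma 3, $F$ converges pointwise in probability on $(\psi(g_*),\infty)$ to the differentiable, strictly increasing function $\phi\circ\psi^{-1}$. The derivative of a concave function lies between its right and left difference quotients, so the derivatives converge too:
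$$\|h(\psi(g))\|^{-2}\xrightarrow{p}\frac{\psi'(g)}{\phi'(g)}\qquad(0<g<g_*).\tag{11}$$

*Case $g_0<g_*$.* The limit of $F$ changes sign at $\psi(g_0)$. With high probability $F$ therefore has a zero $\lambda$, and $\lambda\xrightarrow{p}\psi(g_0)$. By (8), $Hh(\lambda)=\lambda h(\lambda)$. Since $\lambda-H$ is positive definite on the hyperplane $v^\perp$, at most one eigenvalue of $H$, counted with multiplicity, is at least $\lambda$. Hence
$$\hat v=\pm h(\lambda)/\|h(\lambda)\|.$$
The Lipschitz bound gives $\|h(\lambda)-h(\psi(g_0))\|\xrightarrow{p}0$. As $v^\top h=1$, (11) yields $\langle\hat v,v\rangle^2\xrightarrow{p}L(w)$. As $\|h\|\ge1$, Lemma 3 yields (2).

*Case $g_0=g_*$.* Fix $g<g_*$ and set $z=\psi(g)$. Since $\phi(g)>0$, we have $F>0$ with high probability. By (8), $h$ is orthogonal to $v^\perp$ for the form $z-H$, and $h^\top(z-H)h=F$. Thus $z-H\succ0$. Writing $\lambda=\|H\|$, we get
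$$F\langle\hat v,v\rangle=(z-\lambda)\langle\hat v,h\rangle,\qquad F\ge(z-\lambda)\|h\|^2>0.$$
These imply $\langle\hat v,v\rangle^2\le\|h\|^{-2}$. The limit in (11) tends to zero as $g\uparrow g_*$, so $\langle\hat v,v\rangle^2\xrightarrow{p}0=L(w)$. ∎

### A.5 Proof of Theorem 1

Suppose $L=L(w)>0$, and evaluate the $t_i$ at $g_0$. Rearranging (1) gives $\sum_i(c_i+L\theta_i^2)t_i^2=1-L$. By Cauchy–Schwarz,
$$1=\Big(\sum_i\theta_i^2t_i\Big)^2\le(1-L)\sum_i\frac{\theta_i^4}{c_i+L\theta_i^2}=\Gamma(L).$$
Hence $\Gamma(0)>1$ and $L\le\gamma$. This proves the upper bound and settles the case $\gamma=0$.

Let $\gamma>0$. If $L=\gamma$, equality holds in Cauchy–Schwarz. Together with $\sum_i\theta_i^2t_i=1$, this forces
$$t_i=\frac{(1-\gamma)\theta_i^2}{c_i+\gamma\theta_i^2}.\tag{12}$$
Then $w_i^2g_0=t_i/(1+t_i)=(1-\gamma)(w_i^\star)^2$, so $w$ is a multiple of $w^\star$.

Conversely, $w=w^\star$ and $g=1-\gamma$ give (12). These $t_i$ satisfy $\sum_i\theta_i^2t_i=1$ and $\sum_i(c_i+\gamma\theta_i^2)t_i^2=1-\gamma$. The second identity shows that $g<g_*$, and the first then shows that $g=g_0$. Substitution in (1) gives $L(w^\star)=\gamma$. ∎

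## Appendix B. Proof for SVD-Stack (Theorem 2)

Let $\mathcal D=\{i:\beta_i>0\}$ and $r_i=\hat v_i-\langle\hat v_i,v\rangle v$. Proposition 1 gives
$$\langle\hat v_i,v\rangle\xrightarrow{p}\beta_i,\qquad\|r_i\|^2\xrightarrow{p}1-\beta_i^2$$
for every $i$. For $i\in\mathcal D$ and $j\ne i$, condition on $X_j$ and apply (2) with $p=r_j$. This gives $\langle r_i,r_j\rangle=\langle\hat v_i,r_j\rangle\xrightarrow{p}0$.

*Upper bound.* Let $\lambda\ge\max_iw_i^2$ be the largest eigenvalue of $\sum_iw_i^2\hat v_i\hat v_i^\top$. The eigenvector equation gives $\tilde v=\sum_i\alpha_i\hat v_i$, where $\alpha_i=w_i^2\langle\hat v_i,\tilde v\rangle/\lambda\in[-1,1]$. Put $m=\langle\tilde v,v\rangle$. Since the coefficients are bounded, we have, uniformly in $w$,
$$m=\sum_{i\in\mathcal D}\alpha_i\beta_i+o_{\mathbb P}(1),\qquad1-m^2=\Big\|\sum_i\alpha_ir_i\Big\|^2\ge\sum_{i\in\mathcal D}\alpha_i^2(1-\beta_i^2)-o_{\mathbb P}(1).$$
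Cauchy–Schwarz gives $m^2\le S(1-m^2)+o_{\mathbb P}(1)$, which is the required bound.

*Attainment.* The stated weights equal $(1-\beta_i^2)^{-1/2}$ on $\mathcal D$ and vanish elsewhere. Let $V$ have rows $w_i\hat v_i^\top$ for $i\in\mathcal D$, and let $\nu=(w_i\beta_i)_{i\in\mathcal D}$, so that $\|\nu\|^2=S$. The limits above give
$$Vv\xrightarrow{p}\nu,\qquad VV^\top\xrightarrow{p}I+\nu\nu^\top.$$
The limiting matrix has fixed size and a simple largest eigenvalue $1+S$. A leading unit eigenvector $\ell$ of $VV^\top$ therefore converges in probability, up to sign, to $\nu/\sqrt S$. Hence
$$\langle\tilde v,v\rangle^2=\frac{(\ell^\top Vv)^2}{\|VV^\top\|}\xrightarrow{p}\frac S{1+S}.\qquad∎$$

## Appendix C. Proof of relative performance (Theorem 3)

The comparison with unweighted Stack-SVD follows from Theorem 1, because $w^\star$ is constant exactly when $\theta_i^2/c_i$ is constant.

For the other comparison, put $\Phi_i(x)=\theta_i^4x/(c_i+\theta_i^2x)$. This function is nondecreasing on $[0,1]$, and strictly increasing if $\theta_i>0$. The definitions of $\gamma$ and $\beta_i$ give
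$$\frac\gamma{1-\gamma}=\sum_i\Phi_i(\gamma),\qquad\frac{\beta_i^2}{1-\beta_i^2}=\Phi_i(\beta_i^2),$$
including when $\gamma$ or $\beta_i$ is zero. Using table $i$ alone is one weighting of Stack-SVD, so $\beta_i^2\le\gamma$ by Theorem 1. Therefore
$$S=\sum_i\Phi_i(\beta_i^2)\le\sum_i\Phi_i(\gamma)=\frac\gamma{1-\gamma},$$
which says that $S/(S+1)\le\gamma$.

If $\gamma>0$ and at least two $\theta_i$ are nonzero, no coordinate vector is a multiple of $w^\star$. Then $\beta_i^2<\gamma$ for every $i$, and the inequality is strict. ∎
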